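# ON THE POSSIBLE ERROR CURVES OF STOCHASTIC TRACKING ALGORITHMS WITH DEPENDENT REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how dependence between regressors can affect the mean-square error of a tracking algorithm at every step-size $\mu$. For the normalized LMS algorithm tracking an isotropic random walk, the lag error of any stationary regressor sequence is either identically infinite, or equal to an explicit minimal curve plus a Poisson integral in $1-\mu$. Conversely, every such function is a limit of curves produced by tapped delay lines with finite-state inputs. We also show that, for bounded ergodic regressors, the classical first-order formula holds whenever the error is finite. For reversible Markov regressors, possibly unbounded, the perturbation coefficients are the moments of a positive measure. They yield monotone approximations to the exact lag error and to its exact stability limit.

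**keywords** 60G35, 93E10, 93E12, 93E15, 30E20

## 1. Introduction

Consider the problem of following the time-varying parameter $\theta_t\in\mathbb R^d$ of the regression
$$y_t=\phi_t^T\theta_t+v_t,\qquad \theta_{t+1}=\theta_t+w_{t+1},$$
by means of the fixed step-size recursion
$$\hat\theta_{t+1}=\hat\theta_t+\mu L_t(y_t-\phi_t^T\hat\theta_t).\tag{1}$$
The choices $L_t=\phi_t$ and $L_t=\phi_t/|\phi_t|^2$ give the LMS and normalized LMS (NLMS) algorithms. With $F_t=L_t\phi_t^T$, the error $\tilde\theta_t=\hat\theta_t-\theta_t$ satisfies
$$\tilde\theta_{t+1}=(I-\mu F_t)\tilde\theta_t+\mu L_tv_t-w_{t+1}.$$

Unless otherwise stated, the regressors are strictly stationary and indexed by $\mathbb Z$. The two noises are centered, white, and independent of each other and of the regressors, with $Ev_t^2=\sigma^2$ and $Ew_tw_t^T=\gamma^2I$. Put
$$\Phi(t,k)=(I-\mu F_t)\cdots(I-\mu F_{k+1}),\qquad \Phi(t,t)=I.$$
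We write $\langle X,Y\rangle=\operatorname{tr}X^*Y$, $|X|$ for the associated norm, and $\|X\|$ for the operator norm. If $\tilde\theta_0=0$, then $E|\tilde\theta_t|^2$ increases to $\mathcal E(\mu)=\sigma^2V(\mu)+\gamma^2\Lambda(\mu)$, where
$$V(\mu)=\mu^2\sum_{n\ge0}E|\Phi(n,0)L_0|^2,\qquad \Lambda(\mu)=\sum_{n\ge0}E|\Phi(n,0)|^2.\tag{2}$$
We call $\Lambda$ the *lag curve* of the regressors.

The general theory of these quantities is asymptotic in $\mu$. Ljung and Priouret (1991) and Guo and Ljung (1995) justified first-order approximations under stability and mixing conditions. Aguech, Moulines and Priouret (2000), hereafter AMP, obtained expansions of any order. Their method is now a standard tool for linear stochastic approximation (Durmus *et al.* (2025)). Li and Wu (2026) obtain small-step limit laws for a fixed parameter without moment stability. At a fixed step-size, exact moment equations are available for particular input models (Douglas and Pan (1995), Hu and Syed (2019)). Energy conservation (Yousef and Sayed (2001)) gives information on the prediction error, but does not determine $\Lambda$.

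AMP made three observations on an autoregressive example. At second order, dependence leaves $V$ unchanged, it can increase $\Lambda$ considerably, and it does not move the optimal step-size. These observations raise the question treated here: *which functions of the step-size can be lag curves?*

For NLMS in dimension $d\ge2$, we show that the closure of the set of finite lag curves consists exactly of the functions
$$\frac{d^2}{\mu(2-\mu)}-\frac{d(d-1)}2+\int_{[0,\pi]}\frac{\mu(2-\mu)}{|1-(1-\mu)e^{i\omega}|^2}\,\nu(d\omega),\qquad0<\mu<2,\tag{3}$$
where $\nu$ is a finite positive measure (Theorem 1). No mixing, excitation or stability assumption is involved. The same approach gives a necessary and sufficient condition for the first-order formula (Theorem 2). For reversible regressors, it gives a resummation of the AMP expansion on the whole stability interval (Theorem 3).

The idea of representing an effective coefficient by a positive measure, and of deducing Padé bounds, comes from homogenization (Bergman (1978), Golden and Papanicolaou (1983), Avellaneda and Majda (1991)). We know of no earlier application of it to the step-size of a tracking algorithm.

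## 2. A complex step-size: the method

For $0<\mu<2$, set $\rho=1-\mu$, $s=\mu/(2-\mu)$ and
$$p_\mu(\omega)=\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2}=\frac{s}{\sin^2(\omega/2)+s^2\cos^2(\omega/2)}.\tag{4}$$
In particular $p_\mu(0)=1/s$ and $p_\mu(\pi)=s$. Let $\mathcal H$ be the cone of functions $h(\mu)=\int p_\mu\,d\nu$, where $\nu$ is a finite positive measure on $[0,\pi]$.

**Lemma 1.**

- **(a)** *A real function $h$ belongs to $\mathcal H$ if and only if $\rho\mapsto h(1-\rho)$ extends analytically to $|\rho|<1$ with nonnegative real part. The measure $\nu$ is unique. Nonnegative constants belong to $\mathcal H$, and so does $1/h$ for $h\in\mathcal H\setminus\{0\}$.*
- **(b)** *If $h\in\mathcal H$, then $h(\mu)\le\max(s/s',s'/s)\,h(\mu')$, where $s'=\mu'/(2-\mu')$.*
- **(c)** *$\nu(\{0\})=\lim_{\mu\to0}s\,h(\mu)$ and $\nu(\{\pi\})=\lim_{\mu\to2}h(\mu)/s$.*
- **(d)** *A sequence in $\mathcal H$ that is bounded at one point has a subsequence converging locally uniformly to an element of $\mathcal H$.*

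*Proof.* The equivalence in (a) is Herglotz's theorem, with the circle folded onto $[0,\pi]$. Uniqueness follows from $p_\mu(\omega)=1+2\sum_{k\ge1}\rho^k\cos k\omega$. If $h\neq0$, the extension has strictly positive real part, and so has its reciprocal.

By (4), $sp_\mu$ is nondecreasing and $p_\mu/s$ is nonincreasing in $s$. This gives (b), and (c) by dominated convergence. In (d), the masses $h(1)$ are bounded by (b), so a subsequence of the measures converges weakly. $\square$

The link with tracking is that the factors $I-\mu F_t$ remain contractions when $\rho$ ranges over the complex unit disc. For a deterministic matrix $Q\succeq0$, define
$$\Lambda_Q(\mu)=\sum_{n\ge0}E\langle Q,\Phi(n,0)Q\Phi(n,0)^T\rangle .$$
The terms are nonnegative, and $\Lambda_I=\Lambda$.

**Proposition 1.** *Assume that $F_t$ is symmetric and $0\preceq F_t\preceq I$. Then either $\Lambda_Q\equiv\infty$ on $(0,2)$, or $\Lambda_Q-|Q|^2/2\in\mathcal H$.*

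*Proof.* Consider the Hilbert space of square-integrable complex $d\times d$ matrix functions of the sequence $\{F_t\}$. Let $S$ be the operator that delays the sequence by one step. It is unitary by stationarity.

For $|\rho|<1$, the matrix $A=(I-F_0)+\rho F_0$ is normal, with eigenvalues in the closed unit disc. Hence $T_\rho X=A(SX)A$ defines a contraction, which is polynomial in $\rho$. For $0<r<1$ put
$$Y=(1-rT_\rho)^{-1}Q,\qquad f_r(\rho)=E\langle Q,Y\rangle-|Q|^2/2 .$$
The function $f_r$ is analytic in the disc, and
$$2\operatorname{Re}f_r=E|Y|^2-E|Y-Q|^2=E|Y|^2-r^2E|T_\rho Y|^2\ge0 .$$

For real $\rho$ we have $T_\rho^nQ=\Phi(0,-n)Q\Phi(0,-n)^T$. Thus $\mu\mapsto f_r(1-\mu)$ belongs to $\mathcal H$, and it increases to $\Lambda_Q-|Q|^2/2$ as $r\uparrow1$. If this limit is finite at one point, Lemma 1(d) shows that it belongs to $\mathcal H$. $\square$

## 3. Main results

### 3.1. Notations and definitions

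Let $R=EF_0$, and define
$$\Gamma_t^Q(\mu)=\sum_{k\le t}\Phi(t,k)Q\Phi(t,k)^T,\qquad \tau_k=\inf\{n\ge1:F_{k+1}+\dots+F_{k+n}\succeq I\}.$$
The matrix $\Gamma^Q_t$ is the steady-state covariance of the lag error, given the regressors, when $w_t$ has covariance $Q$. We call $\tau_k$ the excitation time. The minimal curve is
$$\Lambda_*(\mu)=\frac d2+\frac{d^2}4\Big(s+\frac1s\Big)=\frac{d^2}{\mu(2-\mu)}-\frac{d(d-1)}2 .$$

A scalar input $\{x_t\}$ generates the delay-line regressors $\phi_t=(x_t,\dots,x_{t-d+1})^T$ and the NLMS matrices $F_t=\phi_t\phi_t^T/|\phi_t|^2$.

**Definition.** An input is *regular* if it is a function of a stationary, irreducible, aperiodic finite Markov chain, if $\phi_t$ never vanishes, and if $\tau_0$ is bounded.

Regular inputs are geometrically mixing, and Lemma 2 in Appendix A shows that their products are exponentially stable. They therefore meet all the conditions that AMP impose on $\{F_t\}$.

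### 3.2. Assumptions on $\{F_t\}$

Each theorem uses one of the following assumptions.

- **(H1)** $F_t$ is an orthogonal projection of rank one.
- **(H2)** $F_t$ is symmetric and $0\preceq F_t\preceq I$.
- **(H3)** $F_t=F(\xi_t)$ is symmetric and nonnegative, and $R\succ0$. Here $\{\xi_t\}$ is a stationary Markov chain with marginal law $\varpi$. Its transition operator $P$ on $L^2(\varpi)$ is self-adjoint and nonnegative, and has $1$ as a simple eigenvalue. The map $f\mapsto(1+|F|)P^{1/2}f$ is a compact operator on $L^2(\varpi)$.

Assumption (H1) describes NLMS with arbitrary nonvanishing regressors, and it implies (H2). Assumption (H2) also covers the regularized NLMS and, after scaling, LMS with bounded regressors.

Assumption (H3) allows unbounded regressors. Provided $R\succ0$, it holds for i.i.d. matrices with $E|F_0|^2<\infty$ and for irreducible reversible finite chains with nonnegative spectrum. It also holds for the Gaussian example of AMP (Section 5).

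### 3.3. The main results

**Theorem 1.** *Let $d\ge2$.*

- ***(i)*** *Under (H1), either $\Lambda\equiv\infty$ on $(0,2)$, or $\Lambda=\Lambda_*+h$ with $h\in\mathcal H$. Moreover, $h=0$ if and only if any $d$ consecutive regressors are almost surely mutually orthogonal.*
- ***(ii)*** *For every $h\in\mathcal H$, there is a sequence of regular inputs whose lag curves converge to $\Lambda_*+h$, locally uniformly on $(0,2)$, and whose matrices $R$ converge to $I/d$.*

Since $\mathcal H$ is closed, this is the characterization (3).

Inputs with cyclically orthogonal regressors are known as perfect sequences. Their use for exciting NLMS goes back to Antweiler and Dörbecker (1994). A nonzero element of $\mathcal H$ is everywhere positive. So (i) proves that every stationary regressor sequence that is not cyclically orthogonal has a strictly larger lag error at every step-size.

**Theorem 2.** *Assume (H2).*

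- ***(i)*** *If $\Lambda$ is finite at one point of $(0,2)$, it is finite at every point. This is the case if $E\tau_0^3<\infty$, and the exponent $3$ cannot be lowered.*
- ***(ii)*** *Assume that $\{F_t\}$ is ergodic and that $\Lambda$ is finite. Then $R\succ0$. For every $Q\succeq0$, the matrix $\mu\Gamma^Q_0(\mu)$ converges in $L^1$, as $\mu\to0$, to the solution $X$ of $RX+XR=Q$. Moreover,*
$$\Lambda(\mu)=\frac d2+\frac{\operatorname{tr}R^{-1}}{4s}+\int_{(0,\pi]}p_\mu\,d\nu,\qquad0<\mu<2,\tag{5}$$
*for a finite positive measure $\nu$.*

Thus, for ergodic regressors satisfying (H2), the classical formula $\Lambda\sim\operatorname{tr}R^{-1}/(2\mu)$ holds if and only if the error is finite at some step-size in $(0,2)$. After multiplication by $1-\mu/2$, that formula is a lower bound on all of $(0,2)$.

Under (H1) and ergodicity, the two theorems together give
$$\Lambda(\mu)\ge\frac d2+\frac{\operatorname{tr}R^{-1}}{4s}+\frac{d^2s}4 .$$

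**Theorem 3.** *Assume (H3).*

- ***(i)*** *There is $\mu_c\in(0,\infty)$ such that, for $\mu>0$, $\Lambda(\mu)$ is finite if and only if $\mu<\mu_c$. There is a finite positive measure $\chi$, with compact support and $\max\operatorname{supp}\chi=1/\mu_c$, such that*
$$\Lambda(\mu)=\frac{\operatorname{tr}R^{-1}}{2\mu}+\int\frac{\chi(dx)}{1-\mu x},\qquad0<\mu<\mu_c.\tag{6}$$
*Hence the coefficient of $\mu^k$, $k\ge0$, in the expansion of $\Lambda$ is $c_k=\int x^k\chi(dx)$. With $Z_t=\frac12(F_tR^{-1}+R^{-1}F_t)-I$,*
$$c_0=\tfrac14E\operatorname{tr}\big((R^{-1}F_0)^2\big)+\Delta,\qquad\Delta=\sum_{k\ge1}E\langle Z_0,Z_k\rangle .\tag{7}$$
- ***(ii)*** *Let $\chi_n$ be the $n$-point Gauss quadrature measure determined by $c_0,\dots,c_{2n-1}$, with $\chi_n=\chi$ if $\chi$ has at most $n$ support points. Replace $\chi$ by $\chi_n$ in (6). For every $\mu\in(0,\mu_c)$, the resulting values increase to $\Lambda(\mu)$ at a geometric rate. The largest node of $\chi_n$ increases to $1/\mu_c$.*
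- ***(iii)*** *If also $F_t\preceq I$, then*
$$\Lambda(\mu)\le\frac{\operatorname{tr}R^{-1}}{\mu(2-\mu)}+\Delta,\qquad0<\mu<2.\tag{8}$$

By (ii), the perturbation coefficients determine the lag error beyond the radius of convergence of their series, and they locate the stability limit. By (iii), the second-order dependence term $\Delta$ gives a non-asymptotic upper bound.

Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

## 4. Performance of adaptive tracking algorithms

We now include the measurement noise. Take $L_t=\phi_t$ with $|\phi_t|\le1$, and suppose that $\Lambda$ is finite. The usual energy relation reads
$$|\Phi(n,0)|^2-|\Phi(n,-1)|^2=\mu(2-\mu|\phi_0|^2)\,|\Phi(n,0)\phi_0|^2 .$$
The expectations of the left-hand sides, summed over $n\ge0$, telescope to $d$. Therefore
$$\mu d/2\le V(\mu)\le sd,\qquad\text{and }V(\mu)=sd\text{ if }|\phi_t|=1.\tag{9}$$
For unit regressors, the first observation of AMP is thus exact, whatever the dependence. The third can fail completely.

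**Proposition 2.** *Let $d\ge2$, $\gamma>0$, and $\mathcal E_*=\sigma^2sd+\gamma^2\Lambda_*$. For unit regressors, the closure of the set of finite error curves $\mathcal E$ is $\mathcal E_*+\mathcal H$. In particular:*

- ***(i)*** *$\mathcal E(\mu)\le\max(s/s',s'/s)\,\mathcal E(\mu')$, and this factor cannot be reduced.*
- ***(ii)*** *The curve $\mathcal E$ can have arbitrarily many local minima. Its global minimizers can be placed in any prescribed open subinterval of $(0,2)$.*

*The examples in (ii) can be obtained by normalizing the regressors of regular inputs, with $R$ arbitrarily close to $I/d$.*

*Proof.* The first assertion follows from Theorem 1 and (9). Since $\mathcal E\in\mathcal H$, Lemma 1(b) gives the inequality in (i). Adding $Ms$ or $M/s$ to $\mathcal E_*$, with $M\to\infty$, shows that it is sharp.

By (4), the function $b_y=(s/y+y/s)^{-1}$ belongs to $\mathcal H$ for every $y>0$. Take $h=M\sum_{j=0}^Jb_{Y^j}$. It is at least $M/2$ at $s=Y^j$, and at most $(J+1)M/\sqrt Y$ at $s=Y^{j+1/2}$. Choose $Y$ large and then $M$ large. Every curve close enough to $\mathcal E_*+h$ then has a local minimum in each of the $J$ intervals $Y^j<s<Y^{j+1}$.

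For the last claim, take $h=M(s/s_0+s_0/s)$ with $M$ large. The minimizer of $\mathcal E_*+h$ is then close to $s_0$. The bound $\mathcal E\ge\mathcal E_*$ confines the minimizers of the approximating curves to a compact set, so they converge to it. $\square$

The lowest point of this family cannot be improved by changing the algorithm or by giving up stationarity.

**Proposition 3.** *Let the noises be Gaussian with $\sigma,\gamma>0$, and let $\theta_0$ be a nondegenerate Gaussian vector independent of them. Let $\{\phi_t\}$ be any sequence independent of these variables, with $|\phi_t|\le1$. Then all estimators $\hat\theta_t$ based on the regressors and on $y_0,\dots,y_{t-1}$ satisfy*
$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^nE|\hat\theta_t-\theta_t|^2\ \ge\ \frac{\gamma^2d}2+\gamma d\sqrt{\sigma^2d+\gamma^2d^2/4}\ =\ \min_\mu\mathcal E_*(\mu).$$

The proof is in Appendix D. The bound is attained by (1) with cyclically orthonormal regressors and
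$$s^2=\frac{\gamma^2d}{4\sigma^2+\gamma^2d}.\tag{10}$$

## 5. Two worked-out examples

**Gaussian autoregression.** As in AMP, consider LMS with $\phi_{t+1}=\kappa\phi_t+u_{t+1}$, where $|\kappa|<1$, the $u_t$ are i.i.d. centered Gaussian vectors, and $R=\alpha I$. Replacing $\phi_t$ by $(-1)^t\phi_t$ leaves $F_t$ unchanged, so we may assume $\kappa\ge0$.

The operator $P^{1/2}$ multiplies Hermite polynomials of degree $n$ by $\kappa^{n/2}$. On their span, multiplication by $1+|\phi|^2$ has norm $O(n+1)$. Hence $(1+|F|)P^{1/2}$ is a norm-convergent sum of finite-rank operators, and (H3) holds. Theorem 3 therefore recovers the exact lag error and $\mu_c$ from the perturbation coefficients, for all $d$ and $\kappa$.

Here $E\operatorname{tr}F_0^2=\alpha^2d(d+2)$ and $E\langle Z_0,Z_k\rangle=d(d+1)\kappa^{2k}$. Thus (7) gives
$$\frac{\Lambda(\mu)}d=\frac1{2\alpha\mu}+\frac14\Big(1+(d+1)\frac{1+3\kappa^2}{1-\kappa^2}\Big)+O(\mu).$$
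Formula (37) in the preprint of AMP has $1+2\kappa^2$ in place of $1+3\kappa^2$. Their individual moments agree with our expression once the cross term between $J^{(0)}$ and $J^{(2)}$ is counted twice.

**An exactly solvable model.** Assume (H1) and, for some $0\le\lambda<1$,
$$E(F_{t+1}\mid F_k,\ k\le t)=\lambda F_t+(1-\lambda)I/d .$$
An instance that also satisfies (H3) is the chain on an orthonormal basis that keeps its value with probability $\lambda$ and is otherwise redrawn uniformly.

Put $a_n=E|\Phi(n,0)|^2$ and $b_n=E|F_{n+1}\Phi(n,0)|^2$. Then $a_0=d$, $b_0=1$, and
$$a_{n+1}=a_n-(1-\rho^2)b_n,\qquad b_{n+1}=\lambda\rho^2b_n+(1-\lambda)a_{n+1}/d .$$
The first relation shows that $\sum b_n$ is finite, and the second then shows that $\sum a_n$ is finite. Hence $\sum b_n=d/(1-\rho^2)$. Summing the second relation yields
$$\Lambda(\mu)=\frac{d^2}{\mu(2-\mu)}+d(d-1)\frac\lambda{1-\lambda}.$$

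Since $R=I/d$ and $E\langle Z_0,Z_k\rangle=d(d-1)\lambda^k$, the bound (8) is an equality at every step-size. The measure $\nu$ in (3) is uniform, and for unit regressors the optimal step-size is given by (10) for every $\lambda$. In this model, all three observations of AMP are exact.

## Appendix A. Two inequalities for products of matrices

Throughout this appendix (H2) holds. The first lemma is a standard persistent-excitation estimate, of the type found in Sondhi and Mitra (1976).

**Lemma 2.** *If $F_1+\dots+F_\ell\succeq I$ and $0<\mu<2$, then*
$$\|\Phi(\ell,0)\|^2\le1-\frac{\mu(2-\mu)}{(1+\mu(\ell-1))^2}.$$

*Proof.* Let $z_k=\Phi(k,0)z_0$ and $D=\sum_{k=1}^\ell|F_k^{1/2}z_{k-1}|^2$. Since $F_k^2\preceq F_k$,
$$|z_0|^2-|z_\ell|^2\ge\mu(2-\mu)D,\qquad|z_0-z_{k-1}|\le\mu\sqrt{(k-1)D}.$$
The second bound and Minkowski's inequality give
$$|z_0|\le\Big(\sum_{k=1}^\ell|F_k^{1/2}z_0|^2\Big)^{1/2}\le\sqrt D\Big(1+\mu\sqrt{\ell(\ell-1)/2}\Big)\le\sqrt D\,(1+\mu(\ell-1)).$$
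Insert this in the first bound. $\square$

**Lemma 3.** *$\Lambda(1)\le8d\,E\tau_0^3$.*

*Proof.* Fix $N$. Cut $[0,N)$ into blocks $[k_i,k_{i+1})$, where $k_0=0$ and $k_{i+1}=\min(k_i+\tau_{k_i},N)$. Let $\ell_i$ be their lengths, and put $q_i=\ell_i^{-2}$.

For $k$ in block $i$ we have $\tau_k\ge k_{i+1}-k$. Hence $\sum_i\ell_i^4\le4\sum_{0\le k<N}\tau_k^3$. By Lemma 2 with $\mu=1$,
$$\sum_{0\le k\le t<N}\|\Phi(t,k)\|^2\le\sum_i\ell_i^2+\sum_{i<j}\ell_i\ell_j\Pi_{ij},\qquad\Pi_{ij}=\prod_{i<r<j}(1-q_r).$$
Now $\ell_i\ell_j\le q_iq_j(\ell_i^6+\ell_j^6)/2$. Also, by telescoping,
$$\sum_{j:\,j>i}q_j\Pi_{ij}\le1,\qquad\sum_{i:\,i<j}q_i\Pi_{ij}\le1 .$$
Therefore
$$\sum_{0\le k\le t<N}\|\Phi(t,k)\|^2\le2\sum_i\ell_i^4\le8\sum_{0\le k<N}\tau_k^3 .$$
Take expectations, divide by $N$, let $N\to\infty$, and use $|\Phi|^2\le d\|\Phi\|^2$. $\square$

## Appendix B. Proof of Theorems 1 and 2

**Proof of Theorem 1(i).** Suppose that $\Lambda\not\equiv\infty$. By Proposition 1, $\Lambda-d/2=\int p_\mu\,d\nu$.

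We bound two atoms of $\nu$ by a determinant argument, as in Kahan's (1958) bound for over-relaxation. Since $\det\Phi(n,0)=\rho^n$, the arithmetic–geometric mean inequality gives $|\Phi(n,0)|^2\ge d|\rho|^{2n/d}$. Therefore
$$\Lambda(\mu)\ge\frac d{1-|\rho|^{2/d}}\sim\frac{d^2}{2(1-|\rho|)}\qquad(|\rho|\to1).$$
By Lemma 1(c), both $\nu(\{0\})$ and $\nu(\{\pi\})$ are at least $d^2/4$. Removing these two masses leaves a positive measure, so $\Lambda-\Lambda_*\in\mathcal H$.

If any $d$ consecutive regressors are orthogonal, then $F_{t+d}=F_t$, and
$$|\Phi(jd+r,0)|^2=\rho^{2j}(d-r+r\rho^2),\qquad0\le r<d.$$
These numbers sum to $\Lambda_*$.

Conversely, suppose that $h=0$, and take $\mu=1$. The matrix $\Phi(n,0)$ fixes a subspace of dimension at least $d-n$, so $|\Phi(n,0)|^2\ge d-n$. Since $\Lambda_*(1)=d(d+1)/2$, equality holds almost surely for $0\le n\le d$. Let $u_n$ be a unit vector in the range of $F_n$. For $1\le n\le d$,
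$$1=|\Phi(n-1,0)|^2-|\Phi(n,0)|^2=|(I-F_1)\cdots(I-F_{n-1})u_n|^2 .$$
An orthogonal projection that preserves the norm of a vector fixes that vector. Hence $u_n$ is orthogonal to $u_{n-1},\dots,u_1$. $\square$

The converse needs two constructions. Call a *pattern* a periodic real sequence $x$ with $x_0\ne0$ and without $d$ consecutive zeros. A uniform random phase makes it stationary, and we denote its lag curve and mean matrix by $\Lambda_x$ and $R_x$. The impulse train $x^*$ of period $d$ has lag curve $\Lambda_*$ and mean matrix $I/d$.

**Lemma 4.** *Let $g(\mu)=\sum_{j=1}^J\beta_jp_\mu(\omega_j)$, where $\beta_j>0$ and the $\omega_j\in(0,\pi)$ are distinct rational multiples of $\pi$. There are patterns $x^\varepsilon$ such that, for every $\mu\in(0,2)$,*
$$\lim_{\varepsilon\to0}\varepsilon^2\Lambda_{x^\varepsilon}(\mu)=\frac{d-1}{g(\mu)}.$$

*Proof.* Choose $\alpha_j$ with $\alpha_j^2|1-e^{i\omega_j}|^2=2\beta_j$. Let $a_k=\sum_j\alpha_j\sin k\omega_j$, and let $N$ be a common period of these sinusoids. For small $\varepsilon$ define
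$$\eta_0=1,\qquad\eta_k=\eta_{k-1}\tan(\pi/4+\varepsilon a_k).$$
This sequence is $N$-periodic, because $a_{N-k}=-a_k$ and $\tan(\pi/4+y)\tan(\pi/4-y)=1$. Set $x^\varepsilon_t=\eta_k$ if $t=k(d-1)$, and $x_t^\varepsilon=0$ otherwise.

Let $e_1,\dots,e_d$ be the standard basis. At time $k(d-1)+i$, with $1\le i\le d-2$, the regressor is $\eta_ke_{i+1}$. At time $k(d-1)$ it is $\eta_ke_1+\eta_{k-1}e_d$, which has direction
$$u_k=\cos(\varepsilon a_k)\,\frac{e_1+e_d}{\sqrt2}+\sin(\varepsilon a_k)\,f,\qquad f=\frac{e_1-e_d}{\sqrt2}.$$
All the products are therefore block diagonal. The coordinates $2,\dots,d-1$ contribute $O(1)$ to the lag curve, so it remains to study the plane spanned by $e_1$ and $e_d$.

Fix $\mu$, and let $M_\varepsilon$ be the restriction of $(I-\mu u_Nu_N^T)\cdots(I-\mu u_1u_1^T)$ to this plane. It is analytic in $\varepsilon$, and $M_0$ has the distinct eigenvalues $\rho^N$ and $1$. So $M_\varepsilon$ has a real eigenvalue $\lambda_\varepsilon=1+O(\varepsilon)$, with a unit eigenvector $z_0=f+O(\varepsilon)$. Put
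$$r_k=u_k^Tz_{k-1},\qquad z_k=z_{k-1}-\mu r_ku_k .$$
For $1\le k\le N$ we have $r_k=O(\varepsilon)$, $z_k=f+O(\varepsilon)$, and
$$r_{k+1}=u_k^Tz_k+(u_{k+1}-u_k)^Tz_k=\rho r_k+\varepsilon(a_{k+1}-a_k)+O(\varepsilon^2).$$
Also $r_{N+1}=\lambda_\varepsilon r_1=r_1+O(\varepsilon^2)$. Since $|\rho|<1$, it follows that $r_k=\varepsilon b_k+O(\varepsilon^2)$, where $b$ is the unique $N$-periodic solution of $b_{k+1}=\rho b_k+a_{k+1}-a_k$. By Parseval's identity,
$$\frac{1-\rho^2}N\sum_{k=1}^Nb_k^2=\sum_j\frac{\alpha_j^2}2|1-e^{i\omega_j}|^2p_\mu(\omega_j)=g(\mu).$$
Summing $|z_{k-1}|^2-|z_k|^2=(1-\rho^2)r_k^2$ over one period gives
$$1-\lambda_\varepsilon^2=N\varepsilon^2g(\mu)+O(\varepsilon^3).\tag{11}$$

The spectral projection of $M_\varepsilon$ for $\lambda_\varepsilon$ is $ff^T+O(\varepsilon)$. A product over part of a period fixes $f$ up to $O(\varepsilon)$, and so does its transpose. Hence a planar product containing $n$ complete periods equals
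$$\lambda_\varepsilon^n\,(ff^T+O(\varepsilon))+O(\zeta^n),$$
where $\zeta<1$ is fixed and the estimates are uniform in $n$ and in small $\varepsilon$. For a given starting time, each $n\ge1$ corresponds to $N(d-1)$ end times. Consequently
$$\Lambda_{x^\varepsilon}(\mu)=\frac{N(d-1)(1+O(\varepsilon))}{1-\lambda_\varepsilon^2}+O(1),$$
and (11) concludes the proof. $\square$

**Lemma 5.** *Let $x$ be a pattern with finite lag curve, and let $0<q<1$. There are regular inputs whose lag curves converge pointwise to $(1-q)\Lambda_*+q\Lambda_x$, and whose mean matrices converge to $(1-q)I/d+qR_x$.*

*Proof.* Form a word $W_j$ from complete periods of $x^*$ followed by complete periods of $x$, each period starting at index $0$. Let both parts grow with $j$, the proportion occupied by the second tending to $q$. Concatenate independent words, each equal with probability $1/2$ to $W_j$ or to $W_j$ followed by the letter $1$.

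The position in the current word is an irreducible finite Markov chain. It is aperiodic, since it has cycles of two consecutive lengths. We take its stationary version. The resulting input never has $d$ consecutive zeros.

The regressors consist of long runs that agree with those of $x^*$ or of $x$, separated by at most $d$ exceptional instants. We have $R_x\succ0$, since a null vector of $R_x$ would be fixed by all products and would make $\Lambda_x$ infinite. So there is an $m$, independent of $j$, such that any $m$ consecutive matrices within a run have sum $\succeq I$. For large $j$ it follows that $\tau_k\le2m+d$ for every $k$. The input is therefore regular, and Lemma 2 bounds $|\Phi(n,0)|^2$ by a summable sequence independent of $j$.

For fixed $n$, the law of $(F_1,\dots,F_n)$ converges in total variation to the mixture, with weights $1-q$ and $q$, of its laws under the two patterns. Dominated convergence in (2) gives the result. $\square$

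**Proof of Theorem 1(ii).** All the curves involved belong to $\mathcal H$. By Lemma 1(d), pointwise convergence in $\mathcal H$ coincides with locally uniform convergence, which is metrizable. By a diagonal argument, the set of $h$ for which (ii) holds is closed.

Let $g$ be as in Lemma 4. For small $\varepsilon$, the curve $\Lambda_{x^\varepsilon}$ is finite at $\mu=1$, and hence everywhere by Proposition 1. Apply Lemma 5 to $x^\varepsilon$ with $q=\varepsilon^2/(d-1)$, and let $\varepsilon\to0$. This proves (ii) for $h=1/g$.

Now let $h\in\mathcal H\setminus\{0\}$. By Lemma 1(a), $1/h\in\mathcal H$. Its measure is a weak limit of finitely supported measures carried by rational multiples of $\pi$ in $(0,\pi)$. So $h$ is a limit of functions of the form $1/g$. Finally, $h=0$ is the limit of $1/(ng)$. $\square$

**Proof of Theorem 2(i).** The first two assertions follow from Proposition 1 and Lemma 3.

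For sharpness, take unit regressors in the plane that turn by a small angle $\varepsilon$ at each step, with uniform initial direction. Then
$$\Lambda(1)=2+\sum_{n\ge0}\cos^{2n}\varepsilon=2+\sin^{-2}\varepsilon .$$
The least eigenvalue of $F_1+\dots+F_n$ is $(n-|\sin n\varepsilon|/\sin\varepsilon)/2$, so $\tau_0=O(\varepsilon^{-2/3})$. Now draw $\varepsilon$ at random, with $E\varepsilon^{-2}=\infty$ and $E\varepsilon^{-r}<\infty$ for all $r<2$. Then $\Lambda\equiv\infty$, although $E\tau_0^p<\infty$ for all $p<3$. $\square$

**Proof of Theorem 2(ii).** The argument is in the spirit of the resolvent method of Kipnis and Varadhan (1986), but it uses no reversibility. As in Lemma 5, finiteness of $\Lambda$ implies $R\succ0$.

Let $\mu\le1/2$ and $Y_t=\mu\Gamma_t^Q$. Since $\Gamma^Q_t\preceq\|Q\|\Gamma^I_t$ and $E\operatorname{tr}\Gamma_t^I=\Lambda$, Proposition 1 and Lemma 1(c) show that $E|Y_0|$ stays bounded as $\mu\to0$. They also show that
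$$m(\mu)=\mu\big(\Lambda_Q(\mu)-|Q|^2/2\big)$$
has a finite limit $m_0$.

*Step 1: an identity for two step-sizes.* On symmetric matrices, define
$$\mathcal F_tX=F_tX+XF_t,\qquad\mathcal A_tX=(I-\mu F_t)X(I-\mu F_t),\qquad\mathcal C_t=\frac2\mu(1-\mathcal A_t)(1+\mathcal A_t)^{-1}.$$
These self-adjoint operators commute. The eigenvalues of the first two are $a+b$ and $(1-\mu a)(1-\mu b)$, where $a,b\in[0,1]$ are eigenvalues of $F_t$. It follows that
$$(1-\mu)\mathcal F_t\preceq\mathcal C_t\preceq(1-\mu)^{-1}\mathcal F_t.\tag{12}$$

Put $M_t=\frac12(1+\mathcal A_t)Y_{t-1}$. The recursion $Y_t=\mathcal A_tY_{t-1}+\mu Q$ gives
$$Y_{t-1}=(1+\tfrac\mu2\mathcal C_t)M_t,\qquad Y_t-\mu Q=(1-\tfrac\mu2\mathcal C_t)M_t.\tag{13}$$
Let primes refer to a second step-size $\mu'\le1/2$. By (13),
$$\langle M_t,(\mu\mathcal C_t+\mu'\mathcal C_t')M_t'\rangle=\langle Y_{t-1},Y_{t-1}'\rangle-\langle Y_t,Y_t'\rangle+\langle Q,\mu Y_t'+\mu'Y_t\rangle-\mu\mu'|Q|^2 .$$

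Average this identity over $t=1,\dots,n$. The telescoping part tends to zero in probability, because $\langle Y_t,Y_t'\rangle$ is stationary and almost surely finite. If $\mu=\mu'$, the left-hand side is nonnegative, so the ergodic theorem shows that it is integrable. For $\mu\ne\mu'$, integrability then follows from (12) and the Cauchy–Schwarz inequality. In both cases the ergodic theorem yields
$$E\langle M_1,(\mu\mathcal C_1+\mu'\mathcal C'_1)M_1'\rangle=\mu\,m(\mu')+\mu'm(\mu).\tag{14}$$

*Step 2: convergence.* By (12) and (14) with $\mu=\mu'$, the quantity $E\langle M_1,\mathcal F_1M_1\rangle$ stays bounded. Divide (14) by $\mu+\mu'$ and use (12) again. This gives
$$E\langle M_1,\mathcal F_1M_1'\rangle\to m_0\qquad\text{as }(\mu,\mu')\to(0,0).\tag{15}$$
Since $\langle X,\mathcal F_1X\rangle=2|F_1^{1/2}X|^2$, the family $F_1^{1/2}M_1$ is Cauchy in $L^2$. By stationarity, so is $F_t^{1/2}M_t$ for each $t$.

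Both $Y_t-Y_{t-1}$ and $M_t-Y_{t-1}$ are $O(\mu)$ in $L^1$. Hence $(F_1+\dots+F_n)Y_0$ converges in probability for each $n$. By ergodicity, the probability that $F_1+\dots+F_n$ is invertible tends to one. So $Y_0$ converges in probability to some $X$. As $Y_1$ has the same limit, $X$ is shift-invariant, and therefore deterministic.

*Step 3: identification.* Taking expectations in (13) gives $E\,\mathcal C_1M_1=Q$. Since $\mathcal F_1M_1\to\mathcal F_1X$ in $L^2$, $\|\mathcal C_1-\mathcal F_1\|=O(\mu)$, and $E|M_1|$ is bounded, we obtain $RX+XR=Q$. Then (15) gives
$$m_0=E\langle X,\mathcal F_1X\rangle=\langle X,Q\rangle .$$

For $Q=I$, this says that $E\operatorname{tr}Y_0\to\operatorname{tr}X=\frac12\operatorname{tr}R^{-1}$. The nonnegative variables $\operatorname{tr}Y_0$ thus converge in probability and their means converge to the limit, so they converge in $L^1$. The domination $\Gamma^Q_0\preceq\|Q\|\Gamma^I_0$ now gives $L^1$ convergence for every $Q$.

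Finally, by Lemma 1(c), the measure representing $\Lambda-d/2$ has mass $\frac14\operatorname{tr}R^{-1}$ at $0$. This is (5). $\square$

## Appendix C. Proof of Theorem 3

Let $\mathbb L$ be the space of functions in $L^2(\varpi)$ with values in the symmetric matrices, complexified when needed. Its inner product is denoted $(\cdot,\cdot)$. Put $B=P^{1/2}$, $K=1-P$ and $W=1+|F|$.

Let $\mathcal FX=FX+XF$ and $\mathcal GX=FXF$. Define $\mathsf F=B\mathcal FB$, understood as $(WB)^*(W^{-2}\mathcal F)(WB)$, and define $\mathsf G=B\mathcal GB$ in the same way. By (H3), the operators $P$, $\mathsf F$ and $\mathsf G$ are compact and nonnegative. Set
$$\mathsf T(\mu)=P-\mu\mathsf F+\mu^2\mathsf G,\qquad\mathsf N(\mu)=\frac{1-\mathsf T(\mu)}\mu=\frac K\mu+\mathsf F-\mu\mathsf G .$$

*Step 1: the stability criterion.* For real $\mu$ and bounded real $f\in\mathbb L$, the Markov property gives
$$(Bf,\mathsf T^nBf)=E\langle f(\xi_{n+1}),\Phi(n,0)f(\xi_0)\Phi(n,0)^T\rangle.\tag{16}$$
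The integrals converge absolutely, because $W\in L^2(\varpi)$ and the positive kernel $WPW=(WB)(WB)^*$ is bounded. In particular $(I,\mathsf T^nI)=E|\Phi(n,0)|^2$, and the modulus of (16) is at most $\sup\|f\|^2\,(I,\mathsf T^nI)$.

Suppose that $\mathsf T\ne0$, and take an eigenvector whose eigenvalue has modulus $\|\mathsf T\|$. It is orthogonal to $\ker B$, so it has a nonzero inner product with $Bf$ for some bounded $f$. Hence
$$(I,\mathsf T^{2n}I)\ge c\|\mathsf T\|^{2n}\qquad\text{for some }c>0 .$$
It follows that $\Lambda$ is finite if and only if $\|\mathsf T\|<1$.

It also follows that $I$ has a nonzero component along the eigenvalues $\pm\|\mathsf T\|$. The value $+\|\mathsf T\|$ must be an eigenvalue, since otherwise $(I,\mathsf T^nI)$ would be negative for large odd $n$. Thus, for $\mu>0$, $\Lambda(\mu)$ is finite if and only if $\mathsf N(\mu)$ is positive and invertible. In that case
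$$\mu\Lambda(\mu)=\psi(\mu):=(I,\mathsf N(\mu)^{-1}I).$$

The operator $\mathsf N(\mu)$ is continuous and nonincreasing in $\mu>0$. Moreover, $(I,\mathsf NI)=2\operatorname{tr}R-\mu E|F_0|^2$ is eventually negative. The stability set is therefore an interval $(0,\mu_c)$ with $0\le\mu_c<\infty$.

*Step 2: behavior at the origin.* Split $\mathbb L$ into constant functions (index $0$) and centered functions (index $1$). The operator $K$ vanishes on the first space and has a positive lower bound on the second. The block $\mathsf F_{00}:X\mapsto RX+XR$ is positive definite. For small $\mu$, the Schur complement of $\mathsf N_{11}$ is
$$\mathsf S(\mu)=\mathsf F_{00}-\mu\mathsf G_{00}-\mu(\mathsf F-\mu\mathsf G)_{01}\big(K+\mu\mathsf F_{11}-\mu^2\mathsf G_{11}\big)^{-1}(\mathsf F-\mu\mathsf G)_{10}.$$
It is analytic at $0$, with $\mathsf S(0)=\mathsf F_{00}$. Hence $\mu_c>0$, and $\psi=(I,\mathsf S^{-1}I)$ is analytic at $0$.

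Let $X=R^{-1}/2$, and let $Z=\mathcal FX-I$, which is centered. Then $\mathsf FX=I+BZ$, and so
$$\psi(0)=\operatorname{tr}X,\qquad\psi'(0)=(X,\mathsf GX)+(BZ,K^{-1}BZ).$$
The last term equals $\sum_{k\ge1}(Z,P^kZ)=\Delta$. This proves (7).

*Step 3: the representation.* For $\operatorname{Im}\mu>0$,
$$\operatorname{Im}\mathsf N(\mu)=-(\operatorname{Im}\mu)\big(K/|\mu|^2+\mathsf G\big)\preceq0 .$$
If $\mathsf Nv=0$, this forces $Kv=\mathsf Gv=0$. Then $v$ is constant and $\mathsf Fv=0$, so $v=0$. By the Fredholm alternative, $\mathsf N(\mu)$ is invertible.

Thus $\psi$ is analytic in the upper half-plane, with nonnegative imaginary part. It continues analytically, with real values, across an interval $(-\delta,\mu_c)$ with $\delta>0$. Nevanlinna's theorem (Donoghue (1974), Chapter II) states that such a function has the form
$$\psi(\mu)=a+b\mu+\int\Big(\frac1{y-\mu}-\frac y{1+y^2}\Big)m(dy).$$
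Here $b\ge0$, and $m$ is a positive measure that integrates $(1+y^2)^{-1}$ and gives no mass to $(-\delta,\mu_c)$.

Let $\chi$ be the image of $y^{-2}m(dy)$ under $y\mapsto1/y$, together with a mass $b$ at $0$. Then
$$\frac{\psi(\mu)-\psi(0)}{\mu}=\int\frac{\chi(dx)}{1-\mu x},\qquad\operatorname{supp}\chi\subset[-1/\delta,1/\mu_c],$$
which is (6). Since $\Lambda(\mu_c)=\infty$, Fatou's lemma gives $\Lambda(\mu)\to\infty$ as $\mu\uparrow\mu_c$. Hence $1/\mu_c\in\operatorname{supp}\chi$, and (i) is proved.

*Step 4: proof of (ii).* The measure $\chi_n$ is positive and has at most $n$ nodes, all in the convex hull of $\operatorname{supp}\chi$. It has the same moments as $\chi$ up to order $2n-1$. Let $q$ range over the real polynomials of degree less than $n$. Interpolation at the nodes gives
$$\int\frac{d\chi_n}{1-\mu x}=\max_q\int\big(2q-(1-\mu x)q^2\big)d\chi=\int\frac{d\chi}{1-\mu x}-\min_q\int(1-\mu x)\Big(q-\frac1{1-\mu x}\Big)^2d\chi .$$
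The minimum is nonincreasing in $n$. It tends to zero geometrically, as is seen by expanding $1/(1-\mu x)$ about the midpoint of the convex hull.

Likewise, the largest node equals $\max_q\int xq^2d\chi\big/\int q^2d\chi$. By Weierstrass's theorem, it increases to $\max\operatorname{supp}\chi$.

*Step 5: proof of (iii).* Since $ab\le(a+b)/2$ on $[0,1]^2$, we have $\mathsf G\preceq\mathsf F/2$. Hence $1-\mathsf T\succeq K+\beta\mathsf F$, where $\beta=\mu(2-\mu)/2$. The latter operator is nonnegative, injective, and a compact perturbation of the identity, so it is invertible. By Step 1, $\Lambda(\mu)$ is finite. Using $I=\mathsf FX-BZ$, we obtain
$$\begin{aligned}\Lambda(\mu)&\le\sup_Y\big\{2(I,Y)-(Y,KY)-\beta(Y,\mathsf FY)\big\}\\&\le\sup_Y\big\{2(\mathsf FX,Y)-\beta(Y,\mathsf FY)\big\}+\sup_Y\big\{-2(BZ,Y)-(Y,KY)\big\}=\frac{\operatorname{tr}X}\beta+\Delta .\end{aligned}$$
This is (8). $\square$

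## Appendix D. Proof of Proposition 3

Condition on the regressors. The least mean-square error at time $t$ is $\operatorname{tr}\Sigma_t$, where the Kalman covariances satisfy
$$\Sigma_t^+=(\Sigma_t^{-1}+\sigma^{-2}\phi_t\phi_t^T)^{-1},\qquad\Sigma_{t+1}=\Sigma_t^++\gamma^2I .$$

Let $a>0$ solve $a(a+d\gamma^2)=d\gamma^2\sigma^2$, and put $J=[a,a+d\gamma^2]$. Then $\int_Jx^{-2}dx=\sigma^{-2}$. Choose $b>0$ and $c$ so that the convex function $k(x)=x-c+b/x^2$ vanishes at both ends of $J$. Since $k\le0$ exactly on $J$, this interval minimizes $\int_Ak$ over the subsets $A$ of $(0,\infty)$.

The matrix $\Sigma_t-\Sigma_t^+$ is nonnegative and has rank at most one. The ordered eigenvalues therefore interlace, and the intervals $[\lambda_i(\Sigma_t^+),\lambda_i(\Sigma_t)]$ have disjoint interiors. Their union $A$ satisfies
$$\int_Ax^{-2}dx=\operatorname{tr}(\Sigma_t^+)^{-1}-\operatorname{tr}\Sigma_t^{-1}\le\sigma^{-2}.$$
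Together with $\int_Ak\ge\int_Jk$, this gives $\int_A(x-c)\,dx\ge\int_J(x-c)\,dx$. In terms of $U(\Sigma)=\frac12|\Sigma-cI|^2$, the last inequality reads
$$U(\Sigma_t)-U(\Sigma_t^+)\ge d\gamma^2(a+d\gamma^2/2-c).$$
Substituting $\Sigma_t^+=\Sigma_{t+1}-\gamma^2I$, we find
$$\operatorname{tr}\Sigma_{t+1}\ge da+\frac{d(d+1)}2\gamma^2+\frac{U(\Sigma_{t+1})-U(\Sigma_t)}{\gamma^2}.$$
Average over $t$ and take expectations. Since $U\ge0$ and $\Sigma_0$ is deterministic, the lower limit is at least $da+d(d+1)\gamma^2/2$. Inserting the value of $a$ gives the stated bound, which is the value of $\mathcal E_*$ at its minimizer (10). $\square$
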